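\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm,a4wide}
\renewcommand{\P}{{\mathbb{P}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{On van Zuijlen's bounds for the sum of independent Rademacher random variables: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S_n$ be the sum of $n$ independent Rademacher random variables, and let
$P_n=\P\{|S_n|\leq\sqrt n\}$. A theorem of van Zuijlen locates the minimum and the maximum of $P_n$ on each block $k^2-1\leq n\leq (k+1)^2-2$, and states that the minima increase and the maxima decrease to a common limit. In particular $P_n\geq 1/2$, which is Tomaszewski's inequality for equal weights.

We give a short proof of the whole theorem, with two misprinted constants corrected. The probability of a fixed symmetric interval alternately gains and loses as $n$ grows, and it suffices to compare each loss with the two gains next to it. One averaging identity then gives the strict monotonicity of both the minima and the maxima.
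\end{abstract}

\section{Introduction and result}

Let $\epsilon_1,\epsilon_2,\dots$ be independent random variables, each equal to $1$ or $-1$ with probability $1/2$. Tomaszewski's problem, recorded by Guy \cite{G} and studied by Holzman and Kleitman \cite{HK}, asks whether
$$\P\{|a_1\epsilon_1+\dots+a_n\epsilon_n|\leq 1\}\geq 1/2$$
for every unit vector $(a_1,\dots,a_n)$. Keller and Klein \cite{KK} proved that it does hold. For equal weights the question concerns
\begin{equation}\label{def}
S_n:=\epsilon_1+\dots+\epsilon_n,\qquad P_n:=\P\{|S_n|\leq\sqrt n\},
\end{equation}
where $S_0=0$ and $P_0=1$. This case had been settled by van Zuijlen \cite{Z}, whose Theorem~1.1 also describes the oscillation of the sequence $(P_n)$. Our aim is to simplify the proof of that theorem. The relation to the earlier proofs is the following.

\begin{itemize}
\item[i)] The blocks $C_k$ below, and the view of the increments of $P_n$ as alternating gains and losses, come from \cite{Z}. There the block minima are compared by showing that certain differences of binomial probabilities form a monotone sequence. The decrease of the block maxima is stated in \cite{Z}, but no argument for it is given.

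\item[ii)] The simplest earlier treatment of the minima that we know is due to Hendriks and van Zuijlen \cite{HZ}, who allow any threshold $\xi\sqrt n$ with $0<\xi\leq1$. They express a two-step decrement as $\frac kn\P\{S_n=k\}$, prove that $\P\{S_n=k\}\geq\P\{S_{n+2}=k\}$ for $n\geq k^2-2$, and bound a harmonic sum (an easy step when $\xi=1$). Their theorem does not cover the maxima. Our elementary starting points (\ref{window}), (\ref{flux}) and (\ref{ratios}), all proved below, appear in equivalent form in \cite[Theorem 1a and Remark 3]{HZ}.

\item[iii)] The new step is to share each gain between the losses on either side of it (Lemma~\ref{share}). This replaces the monotonicity lemma of \cite{Z} and all three steps of \cite{HZ} just listed. Only adjacent entries of Pascal's triangle are compared, and the same argument handles the maxima as well as the minima.
\end{itemize}

We prove the theorem in the following form, in which $\Phi$ denotes the standard normal distribution function.

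\begin{thm}\label{main}
With $P_n$ as in (\ref{def}), put for $k=1,2,\dots$
$$C_k:=\{k^2-1,k^2,\dots,(k+1)^2-2\},\qquad Q_k^-:=P_{(k+1)^2-2},\qquad Q_k^+:=P_{k^2}.$$
Then
\begin{equation}\label{extremes}
Q_k^-=\min_{n\in C_k}P_n,\qquad Q_k^+=\max_{n\in C_k}P_n.
\end{equation}
The sequence $(Q_k^-)$ is strictly increasing, $(Q_k^+)$ is strictly decreasing, and
\begin{equation}\label{limit}
\lim_{k\to\infty}Q_k^-=\lim_{k\to\infty}Q_k^+=2\Phi(1)-1\approx0.68.
\end{equation}
Consequently $Q_k^-\leq P_n\leq Q_k^+$ whenever $n\geq k^2-1$. In particular $P_1=1$, $P_2=1/2$,
$$
P_n\geq\begin{cases}
1/2, & n\geq0,\\
35/64, & n\geq3,\\
4719/8192, & n\geq8,\\
156009/262144, & n\geq15,
\end{cases}
\qquad
P_n\leq\begin{cases}
7/8, & n\geq2,\\
105/128, & n\geq8,\\
25883/32768, & n\geq15,\\
3231615/4194304, & n\geq24.
\end{cases}
$$
\end{thm}

\begin{rem}
Two misprints in \cite{Z} have been corrected. The limit is written there as $\Phi(1)$, although with the right numerical value $0.68$. The upper bound for $n\geq15$ is printed as $25833/32768$, which is less than $P_{16}=25883/32768$.
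\end{rem}

\section{Proof of the Theorem}

For integers $n\geq0$ and $k\geq1$ write
$$p_n(k):=\P\{S_n=k\},\qquad W_k(n):=\P\{|S_n|\leq k\}.$$
Since $S_n$ has the parity of $n$, we have $|S_n|\neq k$ whenever $n-k$ is odd. Observe that
\begin{equation}\label{window}
P_n=W_k(n)\qquad\text{for } n\in C_k.
\end{equation}
Indeed, $\lfloor\sqrt n\rfloor=k$ on $C_k$, except at $n=k^2-1$, where $\lfloor\sqrt n\rfloor=k-1$ and $|S_n|\neq k$.

The walk enters $[-k,k]$ by an inward step from $\pm(k+1)$ and leaves it by an outward step from $\pm k$. Each direction has probability $1/2$, so by symmetry
\begin{equation}\label{flux}
W_k(n+1)-W_k(n)=p_n(k+1)-p_n(k).
\end{equation}
One of the two terms vanishes by parity. Thus the increments of $W_k$ alternate: at time $n$ there is a \emph{gain} $p_n(k+1)$ if $n-k$ is odd, and a \emph{loss} $p_n(k)$ if $n-k$ is even.

The first lemma compares a loss with its two neighbouring gains. The second turns such comparisons into the sign of the total change. Both are proved in Section 3.

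\begin{lem}\label{neighbours}
Fix $k\geq1$. For $n\geq k$ with $n-k$ even, we have $p_n(k)>0$ and
\begin{equation}\label{ratios}
\frac{p_{n-1}(k+1)}{p_n(k)}=\frac{n-k}{n},\qquad
\frac{p_{n+1}(k+1)}{p_n(k)}=\frac{n+1}{n+k+2}.
\end{equation}
In particular, both ratios are less than $1$ and strictly increasing in $n$.
\end{lem}

\begin{lem}\label{share}
Let $r\geq1$ and let $D=g_0-\ell_1+g_1-\dots-\ell_r+g_r$, with real $g_i$ and $\ell_i$. If
$$g_{i-1}\geq\frac r{r+1}\,\ell_i\quad\text{and}\quad g_i\geq\frac r{r+1}\,\ell_i\qquad(i=1,\dots,r),$$
and at least one of these inequalities is strict, then $D>0$. If instead the reverse inequalities hold, at least one of them strictly, then $D<0$.
\end{lem}

\noindent\textbf{The extremes in a block.}
On $C_k$ the sequence $P_n=W_k(n)$ is a zigzag that begins with a gain and ends with a loss. By Lemma \ref{neighbours} each loss exceeds both neighbouring gains, so the peaks decrease and so do the valleys. The maximum is therefore the first peak, at $n=k^2$, and the minimum is the last valley, at $n=(k+1)^2-2$. This proves (\ref{extremes}).

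\medskip
\noindent\textbf{The minima increase.}
Let $k\geq1$. By (\ref{window}), and because $|S_{(k+2)^2-2}|\neq k+1$,
$$Q_{k+1}^--Q_k^-=W_k\big((k+2)^2-2\big)-W_k\big((k+1)^2-2\big).$$
By (\ref{flux}) this is an alternating sum of $k+2$ gains and $k+1$ losses. The first loss occurs at $n=k(k+2)$, where both ratios in (\ref{ratios}) equal $\frac{k+1}{k+2}$. At the later losses, of which there is at least one, they are strictly larger. Lemma \ref{share} with $r=k+1$ gives $Q_{k+1}^->Q_k^-$.

\medskip
\noindent\textbf{The maxima decrease.}
Let $k\geq2$. By (\ref{window}), and because $|S_{(k-1)^2}|\neq k$,
$$Q_k^+-Q_{k-1}^+=W_k\big(k^2\big)-W_k\big((k-1)^2\big).$$
This is an alternating sum of $k$ gains and $k-1$ losses, and the losses occur at times $n\geq(k-1)^2+1\geq k$. The last one is at $n=k^2-2$, where the ratios in (\ref{ratios}) are
$$1-\frac{k}{k^2-2}<\frac{k-1}{k}\qquad\text{and}\qquad\frac{k^2-1}{k^2+k}=\frac{k-1}{k}.$$
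At any earlier loss they are smaller. Lemma \ref{share} with $r=k-1$ gives $Q_k^+<Q_{k-1}^+$.

\medskip
\noindent\textbf{The limit and the bounds.}
By the central limit theorem $P_n\to\Phi(1)-\Phi(-1)$, which gives (\ref{limit}). Any $n\geq k^2-1$ lies in some $C_j$ with $j\geq k$, so that
$$Q_k^-\leq Q_j^-\leq P_n\leq Q_j^+\leq Q_k^+.$$
The numerical statements now follow from the binomial sums in Table \ref{values}; the bound $7/8$ extends to $n=2$ because $P_2=1/2$. \qed

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|l|l|}
\hline
$k$ & $Q_k^-$ & $Q_k^+$\\ \hline
$1$ & $P_2=\frac12$ & $P_1=1$\\ \hline
$2$ & $P_7=\frac{2\cdot35}{2^7}=\frac{35}{64}$
    & $P_4=\frac{2\cdot4+6}{2^4}=\frac78$\\ \hline
$3$ & $P_{14}=\frac{2\cdot3003+3432}{2^{14}}=\frac{4719}{8192}$
    & $P_9=\frac{2(84+126)}{2^9}=\frac{105}{128}$\\ \hline
$4$ & $P_{23}=\frac{2(1144066+1352078)}{2^{23}}=\frac{156009}{262144}$
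    & $P_{16}=\frac{2(8008+11440)+12870}{2^{16}}=\frac{25883}{32768}$\\ \hline
$5$ & & $P_{25}=\frac{2(3268760+4457400+5200300)}{2^{25}}=\frac{3231615}{4194304}$\\ \hline
\end{tabular}
\caption{The constants in Theorem \ref{main}}\label{values}
\end{table}

\section{Proof of the Lemmas}

\noindent\textbf{Proof of Lemma \ref{neighbours}}:
With $u=(n+k)/2\leq n$ we have
$$p_n(k)=2^{-n}\binom nu>0,\qquad
p_{n-1}(k+1)=2^{1-n}\binom{n-1}{u},\qquad
p_{n+1}(k+1)=2^{-1-n}\binom{n+1}{u+1}.$$
Hence the two ratios are $\frac{2(n-u)}{n}=1-\frac kn$ and $\frac{n+1}{2(u+1)}=1-\frac{k+1}{n+k+2}$. \qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{share}}:
We have
$$rD=\sum_{i=1}^r\left\{(r+1-i)\Big(g_{i-1}-\frac r{r+1}\,\ell_i\Big)+i\Big(g_i-\frac r{r+1}\,\ell_i\Big)\right\},$$
because on the right each $g_j$ has coefficient $(r-j)+j=r$ and each $\ell_i$ has coefficient $-r$. The weights $r+1-i$ and $i$ are positive, so both assertions follow. \qed

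\end{document}
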